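# THE PRICE OF PENALIZED LIKELIHOOD IN MINIMAX REGRET SELECTION OF A REGRESSION MODEL

Claude

*Autonomous unpublished manuscript*

> We consider the choice of one of $J$ linear models, one of which contains the rest, from $n$ multivariate normal observations. The loss is the excess of the chosen model's mean squared prediction error over that of the best model. First $n$, and then the largest dimension difference $d$, tend to infinity. For fixed $J$, no selection procedure reduces the maximal regret of AIC by a factor larger than $\kappa=1/(\sqrt\varphi-1)=3.676\ldots$, where $\varphi$ is the golden ratio. The constant is exact. With standard normal explanatory variables, there are nonnested lists of models on which shrinkage followed by selection beats every penalized likelihood rule, whatever its penalties, by a factor arbitrarily close to $\kappa$. If $J$ may grow with $d$, no constant suffices: on suitable lists no penalties do asymptotically better than always choosing the largest model, while another rule does better by a factor of order $\sqrt{\log d}$.

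*AMS subject classifications.* 62J05, 62C20.
*Key words and phrases.* Model selection, minimax regret, Akaike's criterion, shrinkage.

## 1. Introduction

Let $Y$ be a response and $X\in\mathbb R^m$ a vector of explanatory variables. A linear model is a subspace $\Omega\subset\mathbb R^m$ of coefficient vectors, and least squares over $\Omega$ turns $n$ observations into a predictor of $Y$. Given a list of models, we would like to learn from the data which has the smallest mean squared prediction error. The usual rules maximize

$$\text{maximal log-likelihood under model } j\;-\;C_n(j). \tag{1}$$

The AIC of Akaike (1974) takes $C_n(j)=\dim\Omega_j$, and the rule of Schwarz (1978) multiplies this penalty by $\frac12\log n$.

Goldenshluger and Greenshtein (2000) compared the rules (1) by their maximal regret. For normal data and two nested models whose dimensions are far apart, they showed that the best penalty is asymptotically Akaike's. They also formulated the criterion for several nested models. Their optimization is over penalties only, which leaves open how much is lost by using (1) at all.

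Most related work has a different target. Shibata (1986) used regrets to choose a penalty. Foster and George (1994), Birgé and Massart (2007) and Bellec and Zhang (2021) study the error of the estimator fitted after selection. Leeb (2008) studies selection for prediction when the dimension is comparable with $n$. Arlot (2008) shows that penalties depending only on dimension can lose a constant factor under heteroscedastic noise. Closer to our problem is the selection of the largest of several normal means. There Joo (2025) characterizes the minimax regret rule, which for three or more means with unequal variances need not pick the largest observation. Maiti, Xu and Jamieson (2026) bound the regret from below by a multiple of a Gaussian width, using a normal prior whose covariance is proportional to that of the noise. We use the same device in the last step of Lemma 2.

The purpose of this paper is to find the exact worst-case price of the restriction to (1). Put

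$$\varphi=\frac{1+\sqrt5}{2},\qquad s_0=\sqrt\varphi,\qquad \kappa=\frac1{s_0-1}=3.676\ldots$$

Throughout, the data are normal, the list contains the full model, and $n\to\infty$ before the largest dimension difference $d$ does. In Section 3 we prove that, for a fixed number of models, nested or not, AIC is within the factor $\kappa$ of the best of all procedures. In Section 4 we construct nonnested lists on which every rule (1) loses a factor arbitrarily close to $\kappa$. The better rule there uses the shrinkage of James and Stein (1961). In Section 5 we show that the factor is unbounded when the number of models may grow. Both constructions use standard normal explanatory variables, and both allow the penalties to depend on the model and on $n$ in any way.

## 2. The minimax criterion

Let $\mathscr S$ be a nonempty set of positive definite $m\times m$ matrices. The class $\mathscr G$ consists of the distributions

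$$Y=\beta'X+\varepsilon,\qquad X\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\sigma^2),$$

with $X$ and $\varepsilon$ independent, $\beta\in\mathbb R^m$, $\Sigma\in\mathscr S$ and $0<\sigma\le1$. A *list* consists of $J\ge2$ distinct subspaces $\Omega_0=\mathbb R^m,\Omega_1,\dots,\Omega_{J-1}$. Write $d_j=m-\dim\Omega_j$ and $d=\max_j d_j$.

Let $\hat\beta_j$ be the least squares estimate over $\Omega_j$ from $n$ independent observations. Let $\theta_n^j=E(Y-\hat\beta_j'X)^2$, where $(Y,X)$ is a further observation. Following Goldenshluger and Greenshtein (2000, Section 5), the maximal regret of a possibly randomized procedure $\delta_n$ is

$$r_n(\delta_n)=\sup_{G\in\mathscr G}E_G\Big[\theta_n^{\delta_n}-\min_j\theta_n^j\Big].$$

Denote by $r_n^*$ its infimum over all procedures, and by $r_n^c$ its infimum over the rules (1), where the likelihood is normal with unknown variance. Denote AIC by $\delta_n^A$.

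We shall work in a limit problem. One observes $y=\mu+\xi$, with $\mu\in\mathbb R^m$ and $\xi\sim N(0,I)$. For a given $\Sigma$, let $Q_j$ be the projection on the orthogonal complement of $\Sigma^{1/2}\Omega_j$. The *gain* and the *loss* of model $j$ are

$$f_j(\mu)=d_j-|Q_j\mu|^2,\qquad \ell_j(\mu)=\max_i f_i(\mu)-f_j(\mu).$$

Since $f_0=0$, we have $|Q_j\mu|^2\le d+\ell_j$. Put $\rho(\delta)=\sup_\mu E\ell_{\delta(y)}(\mu)$, and let $\rho^*$ be its infimum over all rules. Let $\rho^c$ be its infimum over *penalized rules*, which minimize $|Q_jy|^2+c_j$ for constants $c_j\in[0,\infty]$, not all infinite.

The analogue of AIC maximizes

$$2d_j-|Q_jy|^2=f_j+N_j,\qquad N_j=d_j-|Q_j\xi|^2-2\langle Q_j\mu,\xi\rangle .$$

Here

$$EN_j=0,\qquad EN_j^2=2d_j+4|Q_j\mu|^2\le 6d+4\ell_j. \tag{2}$$

Finally, define $\psi_\mu(s)=E\max_j(f_j+sN_j)$.

**LEMMA 1.** *For every list, as $n\to\infty$:*

(i) $\liminf nr_n^*\ge\sup_{\Sigma\in\mathscr S}\rho^*$;

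(ii) $\limsup nr_n(\delta_n^A)\le\kappa\sup_{\Sigma\in\mathscr S,\,\mu}[\psi_\mu(s_0)-\psi_\mu(1)]$;

(iii) *if $\mathscr S=\{I\}$, then $\limsup nr_n^*\le\rho^*$ and $\liminf nr_n^c\ge\rho^c$.*

**PROOF.** Put $\mu=\sqrt n\,\Sigma^{1/2}\beta/\sigma$ and $y_n=\sqrt n\,\Sigma^{1/2}\hat\beta_0/\sigma$. Let $W$ be the sample second moment matrix of $\Sigma^{-1/2}X$, and let $n\sigma^2S$ be the residual sum of squares of the full model. Then $y_n=\mu+W^{-1/2}\xi$, where $W,S,\xi$ are independent and their laws do not depend on $G$. In probability, $W\to I$ and $S\to1$. Every moment of $S$ and of $\|W^{-1}\|$ is bounded for large $n$.

The formula of Breiman and Freedman (1983, Theorem 1.1) reads

$$\theta_n^j=\sigma^2\Big(1+\frac{|Q_j\mu|^2}{n}\Big)\frac{n-1}{n-1-\dim\Omega_j}.$$

Hence, uniformly in $G$,

$$n\sigma^{-2}\big(\theta_n^j-\min_i\theta_n^i\big)=\ell_j(\mu)+O\big(n^{-1}(1+\ell_j(\mu))\big). \tag{3}$$

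The rule (1) minimizes $\Lambda_j+2C_n(j)$, where

$$\Lambda_j=n\log\Big(1+\frac{U_j}{nS}\Big),\qquad \lambda_{\min}(W)|Q_jy_n|^2\le U_j\le\lambda_{\max}(W)|Q_jy_n|^2 .$$

Thus $\Lambda_j-|Q_jy|^2\to0$ in probability, uniformly while $|Q_j\mu|$ is bounded.

(i) Fix $\Sigma$ and take $\sigma=1$. The statistic $(W,S,y_n)$ is sufficient, and its law approaches that of $(W,S,y)$ in total variation. By simulating $(W,S)$, a procedure therefore gives a rule in the limit problem with the same selection probabilities up to $o(1)$. Take nearly minimax procedures along a subsequence attaining the lower limit. Take a weak-star limit point in $L^\infty(\mathbb R^m)$ of their selection probabilities given $y$. By (3), the limiting rule has regret at most $\liminf nr_n^*$ at each $\mu$.

(ii) The choice $\hat\jmath$ of AIC satisfies $\Lambda_{\hat\jmath}\le2d$. So $|Q_{\hat\jmath}\mu|$ is bounded by a variable that does not depend on $G$ and has bounded moments. The same holds for the maximizer of $f_j+N_j$. Consequently

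$$e_n=\max_j(f_j+N_j)-(f_{\hat\jmath}+N_{\hat\jmath})$$

tends to zero in mean, uniformly in $G$. Comparison with a best model gives $E\ell_{\hat\jmath}\le EN_{\hat\jmath}+Ee_n$. Also,

$$\psi_\mu(s_0)\ge E(f_{\hat\jmath}+s_0N_{\hat\jmath})=\psi_\mu(1)-Ee_n+(s_0-1)EN_{\hat\jmath}.$$

These two inequalities and (3) give (ii).

(iii) Modify a rule $\delta$ by choosing model 0 whenever $|Q_{\delta(y)}y|>B$. This raises $\rho(\delta)$ by at most $dP(|\xi|>B-\sqrt d)$, which is small for large $B$. Apply the modified rule to the statistic $y_n/\sqrt S$. Given $S$, its law is within $o_P(1)$ of $N(\mu/\sqrt S,I)$ in total variation, uniformly in $\mu$. The chosen model has $|Q_j\mu|\le B\sqrt S+|W^{-1/2}\xi|$. Its loss at $\mu$ is therefore uniformly integrable, and differs from its loss at $\mu/\sqrt S$ by $o_P(1)$, uniformly in $\mu$. This proves the first assertion.

For the second, normalize $\min_jC_n(j)=0$ and pass to a subsequence on which $2C_n(j)\to c_j\in[0,\infty]$. The $Q_j$ are distinct, so the limiting penalized rule has no ties almost surely. The selection probabilities thus converge at every fixed $\mu$, and (3) applies with $\sigma=1$. □

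## 3. A lower bound for all selection procedures

**THEOREM 1.** *For every $J$ and $\eta>0$ there is $d_0$ such that, for every list of $J$ models with $d\ge d_0$, every $m$ and every $\mathscr S$,*

$$\limsup_{n\to\infty}\frac{r_n(\delta_n^A)}{r_n^*}\le\kappa+\eta .$$

The theorem rests on the following lemma. The error $N_j$ has a linear and a quadratic part. We therefore perturb both the mean and the covariance of a prior, in such a way that the vector of AIC values becomes asymptotically sufficient.

**LEMMA 2.** *Fix $J$. Along any sequence of lists, matrices $\Sigma$ and points $\mu$ with $d\to\infty$,*

$$\psi_\mu(s_0)-\psi_\mu(1)\le\rho^*+o(\sqrt d).$$

**PROOF.** We pass to subsequences freely. Assume that $\rho^*/\sqrt d\to\varrho$ and $\ell_j(\mu)/\sqrt d\to a_j$, with limits in $[0,\infty]$. Call $j$ *competitive* if $a_j<\infty$, and let $\mathcal I$ be the set of such indices. By (2) we may assume that

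$$d^{-1}\big(2\operatorname{tr}Q_iQ_j+4\langle Q_i\mu,Q_j\mu\rangle\big)\to\Gamma_{ij},\qquad i,j\in\mathcal I .$$

For fixed $h\in\mathbb R^{\mathcal I}$ put $A=-2d^{-1/2}\sum_{j\in\mathcal I}h_jQ_j$. Its operator norm is $O(d^{-1/2})$, and $|A\mu|^2+\frac12\operatorname{tr}A^2\to h'\Gamma h$. With $N=(N_j)_{j\in\mathcal I}$,

$$h'N/\sqrt d=\langle A\mu,\xi\rangle+\tfrac12(\xi'A\xi-\operatorname{tr}A).$$

The logarithm of the exponential moment of this variable is

$$\tfrac12(A\mu)'(I-A)^{-1}A\mu-\tfrac12\log\det(I-A)-\tfrac12\operatorname{tr}A\to\tfrac12h'\Gamma h .$$

Hence $N/\sqrt d$ converges in law to $Z\sim N(0,\Gamma)$.

For $j\notin\mathcal I$ and a best model $j^*$, (2) gives

$$E\big(s|N_j-N_{j^*}|-\ell_j\big)_+\le \frac{s^2E(N_j-N_{j^*})^2}{4\ell_j}=o(\sqrt d).$$

These models may thus be omitted from $\psi_\mu$. By uniform integrability,

$$d^{-1/2}\big(\psi_\mu(s)-\max_jf_j(\mu)\big)\to\psi(s)=E\max_{j\in\mathcal I}(sZ_j-a_j).$$

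It remains to prove that $\varrho\ge\psi(s_0)-\psi(1)$, and we may suppose that $\varrho<\infty$.

Put $\omega=d^{-1/4}$. For large $d$, draw the parameter from the prior

$$\tilde\mu\sim N\big(\sqrt{1-\omega}\,\mu+A\mu,\ \omega I+A\big).$$

Direct calculation gives

$$Ef_j(\tilde\mu)=(1-\omega)f_j(\mu)-2\sqrt{1-\omega}\,\langle Q_j\mu,A\mu\rangle-\operatorname{tr}Q_jA-|Q_jA\mu|^2,$$

and $\operatorname{Var}f_j(\tilde\mu)=O(\omega(d+\ell_j(\mu)))$. For $j\in\mathcal I$, the last three terms of the mean add up to $\sqrt d\,(\Gamma h)_j+o(\sqrt d)$. For $j\notin\mathcal I$ they are $o(\ell_j(\mu))$. Therefore, in probability,

$$\ell_j(\tilde\mu)/\sqrt d\to L_j(h)=\max_{i\in\mathcal I}\big((\Gamma h)_i-a_i\big)-\big((\Gamma h)_j-a_j\big),$$

where $L_j(h)=\infty$ for $j\notin\mathcal I$.

The marginal law of $y$ is $P_h=N(\sqrt{1-\omega}\,\mu+A\mu,(1+\omega)I+A)$. Under $P_0$ write $y=\sqrt{1-\omega}\,\mu+\sqrt{1+\omega}\,\xi$, and form $N$ from this $\xi$. With $B=A/(1+\omega)$ and $b=A\mu/\sqrt{1+\omega}$,

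$$\begin{aligned}
\log\frac{dP_h}{dP_0}&=-\tfrac12\log\det(I+B)-\tfrac12(\xi-b)'(I+B)^{-1}(\xi-b)+\tfrac12|\xi|^2\\
&=\langle b,\xi\rangle+\tfrac12(\xi'B\xi-\operatorname{tr}B)-\tfrac12|b|^2-\tfrac14\operatorname{tr}B^2+o_P(1)\\
&=h'N/\sqrt d-\tfrac12h'\Gamma h+o_P(1).
\end{aligned}$$

Take rules $\delta$ with $\rho(\delta)\le\rho^*+1$. Along a subsequence, $(N/\sqrt d,\delta(y))$ converges in law under $P_0$ to a pair $(Z,\Delta)$. Put $\pi_j(z)=P(\Delta=j\mid Z=z)$. Le Cam's third lemma [van der Vaart (1998), Theorem 6.6] gives, for every $h$,

$$P_h(\delta=j)\to E\,\pi_j(Z)e^{h'Z-h'\Gamma h/2}=E\,\pi_j(Z+\Gamma h).$$

The average regret under a prior is at most $\rho(\delta)$. Hence $\pi_j$ vanishes almost surely for $j\notin\mathcal I$, and

$$\sum_{j\in\mathcal I}L_j(h)\,E\pi_j(Z+\Gamma h)\le\varrho\qquad\text{for all }h. \tag{4}$$

Average (4) over $\Gamma h=s_0Z'$, where $Z'$ is an independent copy of $Z$. The conditional mean of $s_0Z'$ given $Z+s_0Z'$ is centered normal, with covariance $\varphi^2\Gamma/(1+\varphi)=\Gamma$. The average of the best gain is thus $\psi(s_0)$, and that of the chosen gain is at most $\psi(1)$. So $\varrho\ge\psi(s_0)-\psi(1)$. □

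**PROOF OF THEOREM 1.** Under the prior $N(0,I)$, the posterior mean of $f_j$ is $f_j(y/\sqrt2)/2$, and $y/\sqrt2$ is standard normal. Hence

$$\rho^*\ge\tfrac12E\max_jf_j(\xi)\ge\tfrac12E(d-\chi_d^2)_+\sim\tfrac12\sqrt{d/\pi}.$$

The remainder in Lemma 2 is therefore $o(\rho^*)$. It is uniform, since the sequence there was arbitrary. Now apply Lemma 1(i) and (ii). □

## 4. Sharpness of the constant

**THEOREM 2.** *Let $\mathscr S=\{I\}$. For every $\eta>0$ there is $J$ with the following property. For all large $d$, some list consisting of $\mathbb R^{d+1}$ and $J-1$ one-dimensional models satisfies*

$$\liminf_{n\to\infty}\frac{r_n^c}{r_n^*}\ge\kappa-\eta .$$

The idea is to place many models on a sphere and two slightly better ones just inside it. AIC is drawn to the sphere by noise. A larger penalty on the sphere would help, so we repeat the configuration at many scales. The extra penalties would then accumulate, and the regret limits how far they can.

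We first describe a construction that serves both examples. Write $\mu=(t,x,w,z)$, where $t\in\mathbb R$, $x\in\mathbb R^{k+1}$, the block $z$ is nonempty and the block $w$ may be empty. Split $y$ and $\xi$ in the same way. Let $\Pi x$ denote the first $k$ coordinates of $x$ and $x_*$ the last, and write $\xi_*$ for the last coordinate of $\xi_x$.

Take a finite alphabet $T\subset\mathbb R^{k+1}$ and scales $q_1>\dots>q_L>0$. The *slope* of a word $a=(b_1,\dots,b_l)$, $0\le l\le L$, is $\bar a=\sum_iq_ib_i$. Each word $a$ of length $L$ defines a model by the constraints

$$x=t\bar a,\qquad z=0,\qquad w_i=0\ \ (i\in K_a),$$

where $K_a$ is a given set. The list consists of these models and the full one. By elementary geometry,

$$|Q_a\mu|^2=\vartheta\,|x-t\bar a|^2+\sum_{i\in K_a}w_i^2+|z|^2,\qquad (1+|\bar a|^2)^{-1}\le\vartheta\le1. \tag{5}$$

For a penalized rule, let $c(u)$ be the least penalty among the models whose words begin with $u$.

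**LEMMA 3.** *Suppose the models have distinct slopes and $\sqrt d\le R\le d$. Let a penalized rule satisfy $\rho(\delta)\le R$ and $\rho(\delta)<\min_ad_a$. Then:*

(i) *all its penalties are finite, and $|c_0-c_a-2d_a|\le11R$ for every $a$;*

(ii) *there is a word $u$ of length less than $L$ such that, for every letter $b$,*

$$0\le c(ub)-c(u)\le\big(22R+2\max_{a,a'}|d_a-d_{a'}|\big)/L .$$

**PROOF.** Letting $|z|\to\infty$ shows that $c_0<\infty$. Now take $\mu=(t,t\bar a,0,z)$ and let $t\to\infty$. The gains of all other words tend to $-\infty$. If $c_a\ge c_0$, then $a$ is almost surely not chosen, and the regret at $z=0$ is at least $d_a$. So $c_a<c_0$. In the limit the rule chooses $a$ if $f_a+N_a>p$, where $p=2d_a+c_a-c_0$, and otherwise it chooses 0.

Choose $z$ so that $f_a=-3R$. Then $EN_a^2\le18d\le18R^2$, so $P(|N_a|\le8R)>2/3$. The rule must be right with probability at least $2/3$, and therefore $p\ge-11R$. If $3R\le d_a$, the choice $f_a=3R$ gives $p\le11R$ in the same way. Otherwise $p<2d_a<6R$. This proves (i).

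If (ii) failed, we could start from the empty word and add $L$ letters, each raising $c(\cdot)$ by more than the stated amount. The total increase would contradict (i). □

The next lemma collects what we need about shrinkage. For nonzero $V\in\mathbb R^k$ and $s\ge0$, put

$$\chi(V)=\max\Big(1,|V|-\frac k{|V|}\Big)\frac V{|V|},\qquad g(s)=\frac{s^2}{\sqrt{1+s^2}}.$$

Note that $|\chi(V)-V|\le\sqrt k$, and that $\chi(V)-V\to0$ as $|V|\to\infty$.

Let $T_0$ be a finite subset of the unit sphere of $\mathbb R^k$ that comes within $1/k$ of every unit vector. Choose it so that any $k+1$ of its points are affinely independent; a generic sufficiently fine net will do. Put $H(v)=\max_{b\in T_0}\langle b,v\rangle$.

**LEMMA 4.** *Let $k\ge4$, $V\sim N(v,I_k)$ and $\hat v=\chi(V)$, and let $\hat b\in T_0$ maximize $\langle b,\hat v\rangle$. There is an absolute constant $C$ such that, for $0<\lambda\le1$ and $\tau\ge\lambda\sqrt k$,*

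$$\lambda E\big[\max(\tau,H(v))-\max(\tau,H(\hat v))\big]_++E\langle\hat b,\hat v-v\rangle_+\le\frac{\sqrt k}{\kappa}+C .$$

**PROOF.** Put $\nu^2=k+|v|^2$ and $r=|V|-k/|V|$. We have $E|V|^{-2}=E(k-2+2P)^{-1}$, where $P$ is Poisson with mean $|v|^2/2$. This is at most $\min(2/k,|v|^{-2})$, and hence at most $3/\nu^2$. Also $E(|V|-\nu)^2\le\operatorname{Var}(|V|^2)/\nu^2\le4$. Apply the Cauchy–Schwarz inequality to

$$r-\frac{|v|^2}{\nu}=(|V|-\nu)\Big(1+\frac k{\nu|V|}\Big),\qquad r-\frac{\langle V,v\rangle}{|V|}=\frac{\langle V,V-v\rangle-k}{|V|}.$$

The two mean absolute values are at most $6$ and $\sqrt6$. Since $|\hat v|=\max(1,r)$, it follows that

$$E\big||\hat v|-\sqrt k\,g(|v|/\sqrt k)\big|\le7,\qquad E\big|\langle V/|V|,\hat v-v\rangle\big|\le7+\sqrt6. \tag{6}$$

Moreover $E|\hat v-v|\le2\sqrt k$ and $|\hat b-V/|V||\le1/k$. The second expectation in the lemma is therefore bounded by an absolute constant.

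The function $|v|-H(v)$ is nonnegative and $1/k$-Lipschitz, since its gradient has norm at most $1/k$ wherever it exists. With $\tau'=\tau+|v|-H(v)\ge\tau$, the bracket in the lemma is thus at most

$$\max(\tau',|v|)-\max(\tau',|\hat v|)+|\hat v-v|/k .$$

By (6) and rescaling, it suffices to show that

$$\lambda\big[\max(\tau,s)-\max(\tau,g(s))\big]\le s_0-1\qquad(s\ge0,\ \tau\ge\lambda). \tag{7}$$

Define $s_1$ by $g(s_1)=\max(\tau,g(s))$. Then $s_1\ge\max(\tau,s)$ and $g(s_1)\ge\lambda$. So the left side of (7) is at most $\min(1,g(s_1))\,(s_1-g(s_1))$. In terms of $p=s/\sqrt{1+s^2}$,

$$g(s)(s-g(s))=\frac{p^3}{1+p},\qquad (s-g(s))^2=\frac{p^2(1-p)}{1+p}.$$

The first expression is increasing, and the second is decreasing for $p\ge1/\varphi$. At $s=s_0$ we have $g=1$ and $p=\varphi^{-1/2}>1/\varphi$. The maximum over $s_1$ is therefore attained at $s_0$, which gives (7). □

**PROOF OF THEOREM 2.** Fix a large $k$. Take $L=\lceil44\sqrt k\rceil$, $q_l=d^{-2l}$, $z\in\mathbb R^{d-k-1}$ and no block $w$. The alphabet has *outer* letters $(b,0)$, $b\in T_0$, and two *inner* letters $(0,\pm\gamma)$, where $\gamma^2=1-2\sqrt{k/d}$. Each word defines a line, $d_a=d$, and $J=1+(|T_0|+2)^L$ does not depend on $d$. The slopes are $O(d^{-2})$, so replacing $\vartheta$ by 1 in (5) costs $o(1)$ when $|x-t\bar a|=O(\sqrt d)$. We shall prove that

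$$\liminf_{d\to\infty}\frac{\rho^c}{\sqrt d}\ge(2-o(1))\sqrt k,\qquad \limsup_{d\to\infty}\frac{\rho^*}{\sqrt d}\le\Big(\frac2\kappa+o(1)\Big)\sqrt k, \tag{8}$$

where $o(1)$ refers to $k\to\infty$. By Lemma 1(iii), this implies the theorem.

*Penalized rules.* It suffices to consider rules with $\rho(\delta)\le R=2\sqrt{kd}$. Lemma 3 gives a word $u$, of length $l-1$ say, for which the values $c(ub)$ differ by at most $\sqrt d$. Take

$$x=t\bar u,\qquad z=0,\qquad tq_l=\lambda\sqrt d,\qquad \lambda=1-k^{-1/4}.$$

For a word beginning with $ub$,

$$|Q_ay|^2=|\xi_z|^2+\lambda^2d|b|^2-2\lambda\sqrt d\,\langle b,\xi_x\rangle+o_P(\sqrt d).$$

This is $(1+\lambda^2)d+O_P(\sqrt d)$. For words not beginning with $u$, the distance $|x-t\bar a|$ is at least of order $d^{5/2}$. By Lemma 3(i), neither those words nor the full model is chosen, with probability tending to one.

Comparing the remaining words, we see that the $l$th letter of the chosen one is outer, apart from an event of vanishing probability, whenever

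$$H(\Pi\xi_x)>\lambda\sqrt k+|\xi_*|+1/(2\lambda).$$

Since $H(v)\ge(1-1/k)|v|$, the probability of this inequality tends to one as $k\to\infty$. The loss is then at least $\lambda^2d(1-\gamma^2)-o(1)=2\lambda^2\sqrt{kd}-o(1)$. This proves the first half of (8).

*A better rule.* There is at most one $l\le L$ with $1\le|y_t|q_l<d^2$. If there is one, find the word $u$ of length $l-1$ that minimizes $|y_x-y_t\bar u|$, and replace the component $V=\Pi(y_x-y_t\bar u)$ by $\chi(V)$. Otherwise leave $y$ unchanged. Call the result $\tilde y$, and choose the model $\hat\jmath$ that maximizes

$$2d_j-|Q_j\tilde y|^2=f_j+\tilde N_j .$$

Consider any sequence of parameters with $d\to\infty$. By symmetry assume that $t\ge0$. Pass to a subsequence on which the quantities below have limits, possibly infinite, and a fixed model $j^*$ is best. Define competitive models as in Lemma 2.

As $|\tilde y-y|\le\sqrt k$, (2) gives $E\tilde N_j^2=O(d+\ell_j)$. Also

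$$\ell_{\hat\jmath}\le\tilde N_{\hat\jmath}-\tilde N_{j^*}. \tag{9}$$

By Chebyshev's inequality, a noncompetitive model contributes $O((d+\ell_j)/\ell_j)=o(\sqrt d)$ to the regret. On competitive models $\ell_j/\sqrt d$ is bounded, so errors $o_P(1)$ in bounds on it may be ignored.

We may assume that some word is competitive. For a competitive word, $|x-t\bar a|^2+|z|^2\le d+O(\sqrt d)$. So $(t\bar a-x)/\sqrt d\to\alpha_a$, with $|\alpha_a|\le1$. Put $e=\tilde y_x-x$. Then

$$\frac{\tilde N_a}{\sqrt d}=\zeta+2\langle\alpha_a,e\rangle+o_P(1),\qquad \zeta=\frac{d-|\xi_z|^2-2\langle z,\xi_z\rangle}{\sqrt d}, \tag{10}$$

and $\limsup E\zeta^2\le6$. Call the sequence *simple* if the $\alpha_a$ take at most $k+2$ values and all satisfy $\langle\alpha_a,e\rangle=\langle\alpha_a,\xi_x\rangle+o_P(1)$. For a simple sequence, (9), (10) and the bound on a Gaussian maximum give

$$\limsup E\ell_{\hat\jmath}/\sqrt d\le\sqrt6+2\sqrt{2\log(k+3)},$$

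which is enough for (8).

Suppose first that each $tq_l/\sqrt d$ tends to 0 or $\infty$. For words $a,u$ of any lengths, each of $|\bar a-\bar u|$ and $|\Pi(\bar a-\bar u)|$ is zero or of the exact order of some $q_l$. After multiplication by $t/\sqrt d$, it tends to 0 or $\infty$. All competitive words thus have the same $\alpha$. If $\Pi\alpha=0$, the shrinkage is orthogonal to $\alpha$. If $\Pi\alpha\ne0$, then $|\Pi(x-t\bar u)|\to\infty$ for every $u$, and the shrinkage vanishes. The sequence is simple.

Suppose next that $\lambda_d=tq_l/\sqrt d\to\lambda\in(0,\infty)$ for some $l$. All competitive words share their first $l-1$ letters $u$. The rule uses this $l$ and $u$ with probability tending to one. Write $x-t\bar u=(v,v_*)$. For words beginning with $u$, (5) gives

$$\frac{f_a}{\sqrt d}=F_d+o(1)+\begin{cases}2\lambda_d\langle b,v\rangle,&\text{if the $l$th letter is }(b,0),\\ 2\lambda_d^2\sqrt k\pm2\lambda_d\gamma v_*,&\text{if it is }(0,\pm\gamma),\end{cases} \tag{11}$$

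where $F_d$ does not depend on $a$. The vector $\alpha_a$ depends only on the $l$th letter.

If $|v|\to\infty$, the shrinkage vanishes. Moreover, at most $k$ outer letters are competitive, since $k+1$ of them would force $v$ to be bounded, by (11) and affine independence. If $v$ converges and no outer letter is competitive, then every $\Pi\alpha_a$ is zero. In both cases the sequence is simple.

In the remaining case $v$ converges, and we keep the name $v$ for its limit. By (11), all outer letters are competitive. They have $\Pi\alpha_a=\lambda b$, so $\lambda\le1$, while competitive inner letters have $\Pi\alpha_a=0$. Also $\Pi e=\hat v-v+o_P(1)$, with $\hat v=\chi(v+\Pi\xi_x)$.

Consider the largest value of $f_j/\sqrt d-F_d$ over the full model and the words with an inner letter after $u$. It is bounded above because the outer letters are competitive. By (11) it tends to $2\lambda\tau$ for some $\tau\ge\lambda\sqrt k$. The best gain, divided by $\sqrt d$, is therefore $F_d+2\lambda\max(\tau,H(v))+o(1)$.

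Put $D=|\zeta|+2|\xi_*|$. By (10), the largest value of $(f_j+\tilde N_j)/\sqrt d$ is at least

$$F_d+2\lambda\max(\tau,H(\hat v))-D-o_P(1).$$

If the choice is full or inner, its $\tilde N_j/\sqrt d$ is at most $D+o_P(1)$. If it is outer, its letter is the $\hat b$ of Lemma 4 with probability tending to one, because the other terms in (10) are common to all outer letters. Its $\tilde N_j/\sqrt d$ is then at most $D+2\lambda\langle\hat b,\hat v-v\rangle+o_P(1)$. Hence

$$\frac{\ell_{\hat\jmath}}{\sqrt d}\le2\lambda\big[\max(\tau,H(v))-\max(\tau,H(\hat v))\big]_++2\langle\hat b,\hat v-v\rangle_++2D+o_P(1).$$

By Lemma 4, the upper limit of the expectation is at most $2\sqrt k/\kappa$ plus an absolute constant. This completes the proof of (8). □

## 5. A growing number of models

By (3), the rule that always chooses the full model has $nr_n\to d$. On long lists, this trivial rule can be asymptotically the best that penalties offer, although much better rules exist.

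**THEOREM 3.** *Let $\mathscr S=\{I\}$. For all large $d$ there is a list with largest dimension difference $d$ and $\log J=O(d^{4/3})$ such that*

$$\liminf_{n\to\infty}nr_n^c\ge(1-o(1))\,d,\qquad \limsup_{n\to\infty}nr_n^*\le\frac{Cd}{\sqrt{\log d}}.$$

*Here $C$ is an absolute constant, and $o(1)$ refers to $d\to\infty$.*

**PROOF.** Take

$$k=\lceil30d/\log d\rceil,\qquad L=\lceil d^{1/3}\rceil,\qquad q_l=d^{-4l},\qquad\gamma=d^{-1/20}.$$

Now let $T_0$ be a maximal 1-separated subset, containing 0, of the ball of radius $d$ in $\mathbb R^k$. Then $|T_0|\le(2d+1)^k=e^{O(d)}$. Each $b\in T_0$ gives a *plain* letter $(b,0)$ and a *marked* letter $(b,\gamma)$. The block $w$ has a coordinate $w_{l,b}$ for each $l\le L$ and $b\in T_0$. A marked letter $(b,\gamma)$ in position $l$ imposes the constraint $w_{l,b}=0$, and a plain letter imposes none.

Let $z$ have dimension $d-k-1-L$. Then $d-L\le d_a\le d$, the upper value is attained, and $\log J=O(d^{4/3})$. The slopes are distinct and have norm at most $3d^{-3}$. The letters after position $l$ contribute at most $3d^{-3}q_l$ to the slope. By Lemma 1(iii), it suffices to bound $\rho^c$ and $\rho^*$.

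*Penalized rules.* Suppose that $\rho(\delta)<d-L$. Lemma 3 with $R=d$ gives a word $u$, of length $l-1$, whose one-letter extensions have values $c(\cdot)$ within $24d^{2/3}$ of each other. Take

$$tq_l=d^{3/10},\qquad x=t\bar u+(0,d^{9/20}),\qquad z=0 .$$

Set $w_{l,b}=\sqrt d$ for all $b$, and set the other coordinates of $w$ to zero.

Call a word *good* if it begins with $u$ followed by a plain letter. By (5), the good words with letter $(0,0)$ have gain $(1-o(1))d$. Every model other than a good word has gain at most 0. It is thus enough to show that a good word is chosen with probability tending to zero. Uniformly over good words, the last coordinate of $x$ alone gives

$$|Q_ay|^2\ge|\xi_z|^2+(d^{9/20}+\xi_*)^2-o_P(1). \tag{12}$$

Consider the points $b\in T_0$ within $d^{1/30}$ of $d^{-3/10}\Pi\xi_x$. When $|\xi_x|\le\sqrt d$, the unit balls around them cover a ball of radius $d^{1/30}-1$. Their number is then at least $(d^{1/30}-1)^k=e^{(1-o(1))d}$. For each of them, independently, the observation of $w_{l,b}$ falls in $[-1,1]$ with probability at least $(2\pi)^{-1/2}e^{-d/2}$. With probability tending to one, this happens for some such $b$.

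Take the first such $b$, and let $a$ be a word of least penalty among those beginning with $u,(b,\gamma)$. It constrains fewer than $L$ other coordinates of $w$. These have mean zero, and their noise is independent of the choice of $b$. Hence

$$|Q_ay|^2\le|\xi_z|^2+d^{2/3}+(d^{9/20}+\xi_*-d^{1/4})^2+O_P(L).$$

This is below the bound (12) by $2d^{7/10}-O_P(d^{2/3})$, which outweighs the difference of the penalties. So $a$ beats every good word with probability tending to one, and $\rho^c\ge(1-o(1))d$.

*A better rule.* Call a word *admissible* if it is plain in every position $l$ with $|y_t|q_l<8\sqrt d$. Let $\hat\jmath$ maximize $f_j+N_j=2d_j-|Q_jy|^2$ over the admissible words and the full model. Then $|Q_{\hat\jmath}y|^2\le2d$. The event

$$\mathcal E=\{|\xi_t|\le\sqrt d,\ |\xi_x|\le\sqrt d,\ |\xi_z|\le2\sqrt d\}$$

fails with probability exponentially small in $d$. Always $\ell_{\hat\jmath}\le5d+2|Q_{\hat\jmath}\xi|^2$, and

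$$|Q_{\hat\jmath}\xi|^2\le\xi_t^2+|\xi_x|^2+|\xi_z|^2+L\max_i\xi_{w,i}^2 .$$

The second moment of this bound is polynomial in $d$, because $w$ has $e^{O(d)}$ coordinates. So $\mathcal E^c$ contributes $o(1)$ to the regret. If $|z|>4\sqrt d$, the full model is best and is chosen on $\mathcal E$. Assume therefore that $|z|\le4\sqrt d$.

Let $\mathcal A$ be the nonrandom set of words that satisfy $|x-t\bar a|\le3\sqrt d$ and are plain wherever $|t|q_l<7\sqrt d$. On $\mathcal E$ we have $\hat\jmath\in\mathcal A\cup\{0\}$. Two words of $\mathcal A$ have the same point $b\in T_0$ in every position with $|t|q_l\ge7\sqrt d$. Otherwise the first disagreement would give $|t\Pi(\bar a-\bar a')|>6\sqrt d$.

The words of $\mathcal A$ thus involve at most $L$ coordinates of $w$ altogether. Let $\xi^\circ$ be the part of $\xi$ in these coordinates and in $(t,x)$. It has dimension at most $2k$.

If the full model is best, put $j^\circ=0$. Otherwise obtain $j^\circ$ from a best word by making it plain wherever $|t|q_l\le9\sqrt d$. This moves $t\bar a$ by at most $10\gamma\sqrt d$ and removes at most $L$ constraints. A best word has $|Q_a\mu|^2\le d$. So (5) gives

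$$\ell_{j^\circ}\le L+C\gamma d,\qquad |Q_{j^\circ}\mu|^2\le2d,\qquad j^\circ\in\mathcal A\cup\{0\}.$$

On $\mathcal E$ the model $j^\circ$ is available to the rule, and hence

$$\ell_{\hat\jmath}\le L+C\gamma d+|N_{\hat\jmath}|+|N_{j^\circ}| .$$

For either index, the part of $Q_j\mu$ outside the block $z$ has norm at most $\sqrt{2d}+|\xi^\circ|$. Therefore

$$|N_j|\le2k+|\xi^\circ|^2+2(\sqrt{2d}+|\xi^\circ|)|\xi^\circ|+\big|\dim z-|\xi_z|^2-2\langle z,\xi_z\rangle\big| .$$

The right side has mean $O(\sqrt{kd})$. Thus $\rho^*=O(L+\gamma d+\sqrt{kd})=O(d/\sqrt{\log d})$. □

## 6. Discussion

Since $r_n^c\le r_n(\delta_n^A)$, Theorems 1 and 2 combine into an identity. For standard normal explanatory variables,

$$\sup_J\ \limsup_{d\to\infty}\ \sup_{\text{lists}}\ \limsup_{n\to\infty}\ \frac{r_n^c}{r_n^*}=\frac1{\sqrt\varphi-1},$$

where the inner supremum is over lists with the given $J$ and $d$. The same identity holds with AIC in place of the best penalized rule. In this worst-case sense, tuning the penalties gains nothing over Akaike's choice. Theorem 3 shows that the ratio becomes unbounded once the supremum over $J$ is taken before the limit in $d$.

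The two better rules have a common feature. They use $y_t$, a coordinate that every model fits almost perfectly, to learn which models are currently hard to tell apart. A fixed penalty cannot use this information.

Theorem 1 covers nested lists and lists of subsets of variables, but the examples use general linear constraints and a known $\Sigma$. We have not determined the best constant for those narrower kinds of list, or for unrestricted $\Sigma$. Nor do we know whether $\sqrt{\log d}$ is the largest possible order of the ratio in Theorem 3.
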